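# Lossless Importance Weighted Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights give an active learner unbiased estimates of the loss. We show that a rejection step makes the learner itself unbiased: its output has *exactly* the law of the Gibbs posterior determined by all the labels. This holds for any prior, bounded loss, data distribution and query rule bounded away from zero. For a family of bounded losses that includes 0–1, absolute and squared loss, we construct a query rule under which one exact draw costs $O(F^2+\beta\log(2+F))$ labels in expectation. Here $\beta\ge1$ is the inverse temperature and $F\le\beta$ is the free energy. For streams under 0–1 loss, with a nontrivial prior and $F$ above a constant depending on that prior, $\Omega(F^2+\beta)$ labels are necessary in the worst case, and a passive learner needs $\Omega(\beta F)$.

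## 1 Introduction

A passive learner pays for the label of every example it reads. An active learner pays only for the labels it selects, so its training sample is no longer representative. We would like to have the saving without changing what is learned.

Beygelzimer, Dasgupta and Langford [3] addressed this problem with importance weighted active learning (IWAL). A label is requested with some probability $p$ and is then given weight $1/p$. They proved that IWAL is safe, in the sense that it obeys a risk bound of the passive kind, and they bounded its label complexity through a disagreement coefficient. They also showed that excess error $\epsilon$ can require $\Omega(d\eta^2/\epsilon^2)$ labels, where $d$ is the VC dimension and $\eta$ is the best error rate. Hanneke [9] has since attained this leading term for every binary VC class.

**Limits of Existing Safety Guarantees.** These results leave two gaps between active and passive learning.

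1. They match one bound on the risk. A passive learner may also have sharper guarantees on easy problems, control of rare bad outputs, or privacy. None of these transfers with the risk bound.
2. Unbiased losses do not give an unbiased learner. Training is nonlinear in the estimated losses, so the query rule still affects which hypothesis comes out.

**Lossless Active Learning.** We close both gaps for a standard passive learner. Given a prior $\pi_0$ and an inverse temperature $\beta\ge1$, the *Gibbs posterior* and its *free energy* are

$$
\pi(dh)=e^{F-\beta L(h)}\,\pi_0(dh),\qquad F=-\ln\int e^{-\beta L(h)}\,\pi_0(dh).
$$

Here $L(h)\in[0,1]$ is the true expected loss, or the average loss on a fully labeled data set. This distribution is central to PAC-Bayesian learning [6], and it is the exponential mechanism of differential privacy [15].

Our algorithm makes one pass over an i.i.d. stream and returns an exact draw from $\pi$. It knows neither $F$ nor the distribution of the inputs, and it needs no bound on the dimension or the disagreement coefficient of the class. We also determine what is saved by tolerating some bias. Call a learner *$\kappa$-faithful* if its output law is at most $e^\kappa\pi$ on every problem. The expected costs have the following orders.

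| Resource | Upper bound | Worst-case lower bound |
|---|---|---|
| Labels, one exact draw | $F^2+\beta\log(2+F)$ | $F^2+\beta$ |
| Labels, $m$ independent exact draws | $m(F^2+\beta)+\beta\log(2+F)$ | $m(F^2+\beta)$ |
| Labels, $\kappa$-faithful | $\frac{F^2}{1+\kappa}+\beta\log\big(2+\frac F{1+\kappa}\big)$ | $\frac{F^2}{1+\kappa}+\beta$ |
| Examples read, $\kappa$-faithful | $\frac{\beta F}{1+\kappa}+\beta$ | $\frac{\beta F}{1+\kappa}+\beta$ |

The upper bounds hold for the losses of section 4.1, with constants depending only on the loss. The lower bounds are for binary 0–1 loss and $F\ge C(1+\kappa)$. They hold for any prior giving positive mass to three distinct classifiers, with $C$ and the other constants depending on the prior.

For a finite class with a uniform prior, $\beta\eta\le F\le\beta\eta+\ln|H|$, where $\eta$ is the best loss in the class. A passive learner labels everything it reads, so it pays the last row of the table. The leading cost therefore falls from $\beta^2\eta$ to $\beta^2\eta^2$, while the law of the output stays the same.

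Section 3 gives the rejection step and proves that it is exact for any query rule. Section 4 constructs a good rule, and section 5 proves the bounds in the table. Section 6 treats fixed data sets and ordinary agnostic learning. Section 7 discusses computation, which requires integration over the hypothesis class.

### 1.1 Additional Prior Work

Exact sampling from a function of unknown means is the Bernoulli factory problem [13]. The closest result we know is due to Dughmi, Hartline, Kleinberg and Niazadeh [7]. They sample exactly from exponential weights over finitely many alternatives, at a cost polynomial in $\beta$ and the number of alternatives. Even our passive bound (Theorem 3.2) is $O(\beta^2)$ examples for an arbitrary infinite class. Pseudo-marginal and minibatch Markov chains [1, 14, 17] have the correct stationary law, but in general reach it only in the limit.

Several of our ingredients are known. We use the Poisson product estimator of an exponential [2] and the difference estimator of survey sampling [4], which also appears in active inference [18]. Querying where posterior draws disagree goes back to query by committee [8]. Castro, Hellström and van Erven [5] combine such queries with importance weights to preserve a regret bound. Huang et al. [10] train a committee to control the variance of many hypotheses at once, and our committee update resembles Soft-Bayes [16]. The lower bound uses the two-point construction of [11].

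To our knowledge, the rejection identity of section 3 and the recursion of section 4 are new.

## 2 Preliminaries

Examples $(x,y)\in X\times Y$ are drawn independently from an unknown distribution $D$. The learner sees each $x$ and decides whether to request $y$ before moving on. It may stop at any time. Hypotheses $h\in H$ map $X$ to a prediction space $Z$, and the loss is $l:Z\times Y\to[0,1]$. All functions are assumed jointly measurable.

Write $l_h=l(h(x),y)$ and $L(h)=\mathbb E\,l_h$. For a distribution $\rho$ on $H$, let $\mathbb E_\rho$ denote the average over $h\sim\rho$, and put $L(\rho)=\mathbb E_\rho L(h)$. We abbreviate $\mathbb E_{\pi_0}f$ to $\langle f\rangle$. A plain $\mathbb E$ averages over data and coin flips.

A learner is *$\kappa$-faithful* if, for every $D$, it halts almost surely and its output satisfies $\mathbb P[h\in A]\le e^\kappa\pi(A)$ for all measurable $A\subseteq H$. It is *exact* if $\kappa=0$.

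Since $\mathbb E_\pi e^{\beta L}=e^F$, Jensen's inequality gives

$$
\mathbb E_\pi e^{\theta\beta L}\le e^{\theta F}\qquad(0\le\theta\le1).\tag{1}
$$

The Gibbs variational principle says that

$$
F\le\beta L(\rho)+\mathrm{KL}(\rho\|\pi_0)\quad\text{for all }\rho,\text{ with equality at }\rho=\pi.\tag{2}
$$

For equivalent distributions $\mu,\nu$ on $H$, define $\chi(\mu,\nu)=\mathbb E_\mu[d\mu/d\nu]$. This is at least 1.

A *Poisson sample of mean size $T$* consists of a $\mathrm{Poisson}(T)$ number of i.i.d. records $\omega$. For such a sample $S$ and any bounded $f$,

$$
\mathbb E\prod_{\omega\in S}f(\omega)=\exp\big(T\,\mathbb E[f(\omega)-1]\big).\tag{3}
$$

Splitting a Poisson sample of mean size $2T$ by fair coins gives two independent Poisson samples of mean size $T$.

## 3 The Lossless Skeleton

The skeleton is parameterized by a *design* $(b,c,p,T)$. This consists of:

- a baseline hypothesis $b\in H$;
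- guesses $c_h(x)\in[-1,1]$ for $l_h-l_b$, made without the label;
- a query rule $p:X\to[q,1]$, for some $q>0$;
- a mean block size $T\ge6\beta/q$.

The guesses need not be accurate. For instance, $c=0$ is allowed.

To *read a block*, take a Poisson number of examples from the stream. For each one, flip a coin $Q\in\{0,1\}$ with mean $p(x)$, and request $y$ if $Q=1$. For a record $\omega=(x,y,Q)$, define

$$
g_h=l_h-l_b-c_h,\qquad u_h(\omega)=-\frac\beta T\Big(c_h+\frac Q{p(x)}\,g_h\Big).
$$

The learner can compute $u_h$, and $|u_h|\le3\beta/(Tq)\le1/2$. Put

$$
w(h)=e^{T\,\mathbb E u_h}=e^{-\beta(L(h)-L(b))},\qquad V(h)=T\,\mathbb E u_h^2 .
$$

Thus $\pi=w\,\pi_0/\langle w\rangle$. A block $S$ of mean size $T$ gives two estimates of $w$, and an estimate of $\pi$:

$$
W_S(h)=\prod_{\omega\in S}(1+u_h(\omega)),\qquad
W^+_S(h)=\prod_{\omega\in S}\frac1{1-u_h(\omega)},\qquad
\rho_S=\frac{W_S^+\,\pi_0}{\langle W_S^+\rangle}.
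$$

> **Algorithm 1** trial$(b,c,p,T)$
>
> 1. Read a block $U$ of mean size $2T$. Form the importance weighted posterior $\tau(dh)\propto\exp\big(\tfrac12\sum_{\omega\in U}u_h(\omega)\big)\,\pi_0(dh)$.
> 2. Draw $h$ and $h'$ independently from $\tau$.
> 3. Treat each $\omega\in U$ independently, with $\delta=(u_h(\omega)-u_{h'}(\omega))/2$:
>    - with probability $\frac12(1+u_h(\omega))e^{-\delta}$, put it in $S$;
>    - with probability $\frac12(1-u_{h'}(\omega))e^{-\delta}$, put it in $S'$;
>    - otherwise reject the whole trial.
> 4. Accept $h$ with probability $1/\chi(\tau,\rho_{S'})$. Otherwise reject.

Step 3 is well defined, because its first two probabilities add up to $(1+\delta)e^{-\delta}\le1$.

### 3.1 Exact Safety

A poor design can make acceptance rare. It cannot change the law of the accepted hypothesis.

**Theorem 3.1.** *For every distribution $D$, prior $\pi_0$, loss with values in $[0,1]$ and design, there is a number $\alpha$ such that*

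$$
\mathbb P[\text{Algorithm 1 accepts and }h\in A]=\alpha\,\pi(A)\quad\text{for all }A.
$$

*Moreover $\alpha=\langle w\rangle\,\mathbb E[1/\langle W_S^+\rangle]$, where $S$ is a block of mean size $T$, and*

$$
1/\mathbb E_\pi e^{2V}\le\alpha\le1.
$$

The theorem applies conditionally on everything seen before the trial. So if trials are repeated with designs chosen from the history in any way, each accepted hypothesis has law $\pi$ given all the earlier ones.

We first record the moments of the two estimates.

**Lemma 1.** *Let $S$ be a block of mean size $T$, and let $R=W_S^+/w$. For each $h$,*

$$
\mathbb EW_S=w,\qquad \mathbb ER^{-1}=1,\qquad \mathbb ER\le e^{2V},\qquad \mathbb E[w/W_S]\le e^{2V},\qquad \mathbb ER^{\pm2}\le e^{8V}.
$$

*Proof.* The two identities are (3) with $f=1\pm u_h$. Write $u=u_h$. By (3), the logarithms of $\mathbb ER$, $\mathbb E[w/W_S]$, $\mathbb ER^{-2}$ and $\mathbb ER^2$ are $T$ times the expectations of

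$$
\frac{u^2}{1-u},\qquad\frac{u^2}{1+u},\qquad u^2,\qquad\frac{u^2(3-2u)}{(1-u)^2},
$$

respectively. For $|u|\le1/2$ these are at most $2u^2$, $2u^2$, $u^2$ and $8u^2$. ∎

*Proof (of Theorem 3.1).* Fix $U$. Write $\Sigma_h=\sum_{\omega\in U}u_h(\omega)$ and $N=\langle e^{\Sigma/2}\rangle$. The probability of drawing $h,h'$ and then producing a given partition $(S,S')$ of $U$ is

$$
\frac{e^{\Sigma_h/2}\pi_0(dh)}N\cdot\frac{e^{\Sigma_{h'}/2}\pi_0(dh')}N\cdot
2^{-|U|}\,e^{(\Sigma_{h'}-\Sigma_h)/2}\,\frac{W_S(h)}{W^+_{S'}(h')}.
$$

This equals

$$
2^{-|U|}\,W_S(h)\,\pi_0(dh)\cdot\Big(\frac{d\tau}{d\pi_0}(h')\Big)^2\frac{\pi_0(dh')}{W^+_{S'}(h')}.
$$

The factor involving $h'$ integrates to $\chi(\tau,\rho_{S'})/\langle W^+_{S'}\rangle$, and step 4 cancels the numerator. Therefore

$$
\mathbb P[\text{accept},\,h\in dh\mid U]=\pi_0(dh)\sum_{(S,S')}2^{-|U|}\,\frac{W_S(h)}{\langle W^+_{S'}\rangle}.
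$$

The sum is an average over a fair-coin split of $U$. After averaging over $U$, the two parts of such a split are independent blocks of mean size $T$. By Lemma 1,

$$
\mathbb P[\text{accept},\,h\in dh]=\pi_0(dh)\,w(h)\;\mathbb E\frac1{\langle W^+_{S'}\rangle}=\alpha\,\pi(dh).
$$

The number $\alpha$ is a probability, so it is at most 1. Finally, Jensen's inequality and Lemma 1 give

$$
\alpha=\mathbb E\frac1{\mathbb E_\pi R}\ge\frac1{\mathbb E_\pi\mathbb ER}\ge\frac1{\mathbb E_\pi e^{2V}}.\qquad∎
$$

### 3.2 A Passive Instantiation

To choose a design we need a baseline and a rough estimate of $F$. The *initial step* labels a Poisson sample of mean size $2\beta$. Let $\Lambda_h$ be the total loss of $h$ on this sample. The step returns

$$
G=2-\ln\langle e^{-\Lambda}\rangle\qquad\text{and}\qquad b\sim e^{-\Lambda}\pi_0/\langle e^{-\Lambda}\rangle.
$$

Note that $G\ge2$. For the analysis, put $B=\max\{F,\beta L(b)\}$, so that $B\le\beta$.

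**Lemma 2.** *We have $\mathbb P[B\le G]\ge1/2$ and $\mathbb EG^2+\mathbb EB^2=O((1+F)^2)$.*

*Proof.* Since $1-e^{-v}\ge v/2$ on $[0,1]$, identity (3) gives $\mathbb Ee^{-\Lambda_h}\le e^{-\beta L(h)}$. Hence $\mathbb Ee^{F-G}\le e^{-2}$, and

$$
\mathbb Ee^{\beta L(b)-G}=e^{-2}\,\mathbb E\langle e^{\beta L-\Lambda}\rangle\le e^{-2}.
$$

So $\mathbb P[B>G+s]\le2e^{-2-s}$ for all $s\ge0$. The case $s=0$ is the first claim.

The variational principle, applied to $\Lambda$, gives $G-2\le\mathrm{KL}(\pi\|\pi_0)+\mathbb E_\pi\Lambda$. Using (3), the bound $e^v-1\le2v$ on $[0,1]$, and the equality case of (2), we get

$$
\mathbb Ee^{G-2}\le\exp\big(\mathrm{KL}(\pi\|\pi_0)+4\beta L(\pi)\big)\le e^{4F}.
$$

So $\mathbb P[G>4F+2+s]\le e^{-s}$. Integrating the two tail bounds proves the second claim. ∎

**Theorem 3.2.** *For every prior and every loss with values in $[0,1]$, there is an exact learner that uses $O(\beta(1+F))$ labeled examples in expectation.*

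*Proof.* An attempt consists of the initial step and one trial with $c=0$, $p=1$ and $T=6\beta G$. Its expected cost is $O(\beta(1+F))$. Since $(l_h-l_b)^2\le l_h+l_b$, we have $2V(h)\le\beta(L(h)+L(b))/(3G)$. If $B\le G$, then (1) gives $\mathbb E_\pi e^{2V}\le e^{2/3}$. Each attempt therefore succeeds with probability at least $e^{-2/3}/2$. Repeat independent attempts until one succeeds, and apply Wald's identity. ∎

## 4 Learning the Query Rule

By Theorem 3.1, it remains to find a design that requests few labels and keeps $\mathbb E_\pi e^{2V}$ bounded. The difficulty is that $\pi$ and $V$ are both unknown.

### 4.1 Imputable losses

We need the loss difference between two predictions to be predictable when one of them fits the label well.

**Definition 1.** A loss $l:Z\times Y\to[0,1]$ is *$K$-imputable*, for $K\ge1$, if there are functions $c:Z^2\to[-1,1]$ and $a:Z^2\to[0,1]$ such that for all $z,z',y$,

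$$
c(z,z')^2\le a(z,z')\le K\big(l(z,y)+l(z',y)\big),
$$

$$
\big(l(z,y)-l(z',y)-c(z,z')\big)^2\le K\,a(z,z')\,l(z',y).
$$

**Lemma 3.**

*(a) If $l$ is the square of a metric of diameter at most 1 on a set containing $Z$ and $Y$, then $l$ is 4-imputable.*

*(b) Let $Y=\{-1,+1\}$ and $l(z,y)=\varphi(yz)\in[0,1]$ with $\varphi$ monotone. Write $\Delta_y=l(z,y)-l(z',y)$. If $\max_y|\Delta_y|\le C\min_y|\Delta_y|$ for all $z,z'$, where $C\ge1$, then $l$ is $4C$-imputable.*

Part (a) covers 0–1 loss with any number of classes, absolute and squared loss on $[0,1]$, and rescaled hinge loss on $[-1,1]$. The condition in (b) is the bounded *slope asymmetry* of [3]. It holds for rescaled logistic loss on a bounded interval, with $C$ depending on the interval.

*Proof.* (a) Let $c=a$ be the squared distance from $z$ to $z'$, and write $l=l(z,y)$ and $l'=l(z',y)$. The triangle inequality gives $a\le2(l+l')$. It also gives $|\sqrt a-\sqrt{l'}|\le\sqrt l\le\sqrt a+\sqrt{l'}$. Squaring yields $|l-l'-a|\le2\sqrt{al'}$.

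(b) Let $\hat y$ minimize $l(z',\cdot)$, and take $c=\Delta_{\hat y}$ and $a=\max_y|\Delta_y|$. The first condition holds because $a\le C|\Delta_y|$ for both labels. The second is trivial for $y=\hat y$, so let $y\ne\hat y$. By monotonicity, some label $y_0$ has $\Delta_{y_0}\le0$. Then

$$
a\le C|\Delta_{y_0}|\le C\,l(z',y_0)\le C\,l(z',y).
$$

Hence $(\Delta_y-c)^2\le4a^2\le4C\,a\,l(z',y)$. ∎

For the rest of this section, fix a $K$-imputable loss. Given a baseline $b$, put $c_h(x)=c(h(x),b(x))$ and $a_h(x)=a(h(x),b(x))$. We think of $a_h$ as the disagreement between $h$ and $b$.

### 4.2 A variance bound

Our rule queries in proportion to the *average* disagreement of a weighted committee. We have $g_h^2\le Ka_hl_b$. Dividing by this query probability cancels $a_h$ on average over the committee, which leaves only the loss of the baseline. To control other hypotheses too, Algorithm 2 raises the weight of those that the current rule serves badly.

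> **Algorithm 2** committee$(b,\rho,q)$
>
> Set $n=\lceil6\beta\rceil$ and $\nu_1=\rho$. For $i=1,\dots,n$:
>
> 1. Define $p^{(i)}(x)=q+(1-q)\,\mathbb E_{\nu_i}a_h(x)$.
> 2. Read and label an example $(x_i,y_i)$. Put $\xi_i(h)=q\,a_h(x_i)\,l(b(x_i),y_i)/p^{(i)}(x_i)$.
> 3. Set $\nu_{i+1}\propto(1+\xi_i)\,\nu_i$.
>
> Return $p(x)=q+(1-q)\,\mathbb E_{\bar\nu}a_h(x)$, where $\bar\nu=\frac1n\sum_{i=1}^n\nu_i$.

A better estimate $\rho$ of the posterior yields a better rule, and a better rule yields a better estimate. Algorithm 3 alternates between the two. Its parameter $k\ge1$ is set to 1 for exact sampling.

> **Algorithm 3** build-design$(k)$
>
> 1. Obtain $b,G$ from the initial step. Let $J$ be the least nonnegative integer with $2^{-J}G\le k$. Set $\rho_0=\pi_0$.
> 2. For $j=0,\dots,J$:
>    - set $q_j=2^{-j}$, $T_j=32K\beta/q_j$ and $p_j=\text{committee}(b,\rho_j,q_j)$;
>    - if $j<J$, read a block $S$ of mean size $T_j$ under the design $(b,c,p_j,T_j)$, and set $\rho_{j+1}=\rho_S$.
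> 3. Return $(b,c,p_J,T_J)$.

Let $V_j$ be the function $V$ of the $j$th design.

**Theorem 4.1.** *Suppose the loss is $K$-imputable. Conditionally on $b$ and $G$, for every $0\le j\le J$,*

$$
\mathbb E\,\mathbb E_\pi e^{8V_j}\le e^{4q_jB}
\qquad\text{and}\qquad
\mathbb E[T_j\,p_j(x)]\le32K\beta+608K^2\,2^jB,
$$

*where $x$ is a fresh input.*

The proof uses one lemma for each half of the alternation. For a rule $p\ge q$, define

$$
s(h)=\beta\,\mathbb E_{(x,y)\sim D}\Big[\frac{q\,a_h(x)\,l(b(x),y)}{p(x)}\Big].
$$

Note that $s(h)\le\beta L(b)\le B$.

**Lemma 4.** *Fix $b$, a number $q\in(0,1]$ and a distribution $\rho$ equivalent to $\pi$. The output of Algorithm 2 satisfies*

$$
\mathbb E\,\mathbb E_\pi e^{s}\le e^{7qB/3}\,\chi(\pi,\rho)^{1/3}
\qquad\text{and}\qquad
\mathbb E[\beta L(\bar\nu)]\le14B+2\ln\mathbb E_\rho e^{\beta L/2}.
$$

*Proof.* Write $\ell_i=l(b(x_i),y_i)$ and $M(h)=\prod_{i=1}^n(1+\xi_i(h))$. Since $p^{(i)}\ge q$ and $p^{(i)}\ge\mathbb E_{\nu_i}a_h$, we have

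$$
0\le\xi_i\le\ell_i\le1,\qquad\mathbb E_{\nu_i}\xi_i\le q\,\ell_i.
$$

The normalizing constants of the updates telescope, so $\mathbb E_\rho M=\prod_i(1+\mathbb E_{\nu_i}\xi_i)\le\prod_i(1+q\ell_i)$. As $n\le7\beta$, this gives

$$
\mathbb E\,\mathbb E_\rho M\le e^{7qB}.\tag{4}
$$

Now fix $h$, and let $\mu_i$ be the expectation of $\xi_i(h)$ given the first $i-1$ examples. On $[0,1]$ we have $1/(1+\xi)\le1-\xi/2$. So the conditional expectation of $e^{\mu_i/2}/(1+\xi_i(h))$ is at most 1. The returned rule $p$ is the average of the $p^{(i)}$, so convexity of $v\mapsto1/v$ gives $\sum_i\mu_i\ge n\,s(h)/\beta\ge6s(h)$. Therefore

$$
\mathbb E\big[e^{3s(h)}/M(h)\big]\le\mathbb E\prod_{i=1}^n\frac{e^{\mu_i/2}}{1+\xi_i(h)}\le1.\tag{5}
$$

Apply Hölder's inequality, jointly over the data and $h\sim\pi$, to

$$
e^s=\Big(\frac{e^{3s}}M\Big)^{1/3}\Big(M\,\frac{d\rho}{d\pi}\Big)^{1/3}\Big(\frac{d\pi}{d\rho}\Big)^{1/3}.
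$$

Together with (4) and (5), this proves the first claim.

For the second claim, the normalizing constants are at least 1, so $d\bar\nu/d\rho\le\exp(\sum_i\ell_i)$. By Jensen's inequality,

$$
\tfrac12\beta L(\bar\nu)\le\ln\mathbb E_{\bar\nu}e^{\beta L/2}\le\sum_i\ell_i+\ln\mathbb E_\rho e^{\beta L/2}.
$$

The sum has expectation at most $7B$. ∎

**Lemma 5.** *For any design, a block $S$ of mean size $T$ satisfies*

$$
\mathbb E\,\chi(\pi,\rho_S)\le\mathbb E_\pi e^{8V}
\qquad\text{and}\qquad
\mathbb E\ln\mathbb E_{\rho_S}e^{\beta L/2}\le\ln\mathbb E_\pi e^{\beta L/2+2V}.
$$

*Proof.* We have $d\rho_S/d\pi=R/\mathbb E_\pi R$. Hence

$$
\chi(\pi,\rho_S)=\mathbb E_\pi R\cdot\mathbb E_\pi R^{-1}\le\tfrac12\,\mathbb E_\pi[R^2+R^{-2}],
$$

and Lemma 1 gives the first claim. Since $1/\mathbb E_\pi R\le\mathbb E_\pi R^{-1}$, we also have

$$
\ln\mathbb E_{\rho_S}e^{\beta L/2}\le\ln\mathbb E_\pi[e^{\beta L/2}R]+\ln\mathbb E_\pi R^{-1}.
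$$

Take expectations, move them inside the logarithms by Jensen's inequality, and apply Lemma 1. ∎

*Proof (of Theorem 4.1).* Let $s_j$ be the function $s$ for $q_j$ and $p_j$. By Definition 1 and the choice of $T_j$,

$$
V_j(h)\le\frac{2\beta^2}{T_j}\,\mathbb E_{(x,y)\sim D}\Big[c_h^2+\frac{g_h^2}{p_j}\Big]
\le\frac1{16}\Big(q_j\beta L(h)+q_jB+s_j(h)\Big).\tag{6}
$$

The Cauchy–Schwarz inequality and (1) then give $\mathbb E_\pi e^{8V_j}\le e^{q_jB}(\mathbb E_\pi e^{s_j})^{1/2}$. Write $\chi_j=\chi(\pi,\rho_j)$. By Lemma 4 and Jensen's inequality,

$$
\mathbb E\,\mathbb E_\pi e^{8V_j}\le e^{13q_jB/6}\,(\mathbb E\chi_j)^{1/6}.\tag{7}
$$

We show by induction that $\mathbb E\chi_j\le e^{8q_jB}$. For $j=0$ this holds because $d\pi/d\pi_0\le e^F$. If it holds at $j$, then the right side of (7) is at most $e^{21q_jB/6}\le e^{4q_jB}$, which is the first claim at $j$. When $j<J$, Lemma 5 gives $\mathbb E\chi_{j+1}\le e^{4q_jB}=e^{8q_{j+1}B}$, completing the induction.

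The second claim is immediate for $j=0$, so let $j\ge1$. Since $s_{j-1}\le B$, inequality (6) gives $2V_{j-1}\le\beta L/8+B/4$. By Lemma 5 and (1),

$$
\mathbb E\ln\mathbb E_{\rho_j}e^{\beta L/2}\le F+B/4\le2B.
$$

Lemma 4 now shows that the committee $\bar\nu$ of stage $j$ has $\mathbb E[\beta L(\bar\nu)]\le18B$. By Definition 1, the average of $p_j(x)$ over $x$ is at most $q_j+K(L(\bar\nu)+L(b))$. So $\mathbb E\,p_j(x)\le q_j+19KB/\beta$. Multiplying by $T_j$ finishes the proof. ∎

## 5 Label complexity

### 5.1 A lower bound for faithful learners

Consider 0–1 loss with $Y=Z=\{-1,+1\}$. Call a prior *$\gamma$-nontrivial* if there are inputs $x_0,x_1$ and a label $y_0$ such that both sets

$$
\{h:h(x_0)=y_0,\ h(x_1)=+1\},\qquad\{h:h(x_0)=y_0,\ h(x_1)=-1\}
$$

have prior mass at least $\gamma>0$. Any prior giving positive mass to three distinct classifiers has this property for some $\gamma$, because two of the three are neither equal nor opposite.

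**Theorem 5.1.** *Let the prior be $\gamma$-nontrivial, let $t=\kappa+\ln(1/\gamma)+2$, and let $4t\le f\le\beta$. For every $\kappa$-faithful learner:*

*(a) There is a distribution with $F\le f$ on which the learner requests at least $f^2/(32t)$ labels and reads at least $\beta f/(32t)$ examples, in expectation.*

*(b) There is a noise-free distribution with $F\le f$ on which it requests at least $\beta/12$ labels in expectation.*

*For a learner that returns $m$ independent exact draws, the bounds for $\kappa=0$ are multiplied by $m$.*

*Proof.* Our distributions are supported on $\{x_0,x_1\}$, and the label at $x_0$ is always $y_0$. Suppose that predicting the less likely label at $x_1$ adds $\Gamma$ to the expected loss. Pointwise optimal classifiers have prior mass at least $\gamma$, so the posterior probability of making this mistake is at most $e^{-\beta\Gamma}/\gamma$. A $\kappa$-faithful learner therefore makes it with probability at most $e^{t-\beta\Gamma}$.

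We use the standard change-of-measure inequality, which follows from the chain rule and data processing (see [12]). Suppose $D$ and $D'$ differ only in the law of the label at $x_1$, and the KL divergence from the first of these laws to the second is $I$. Let $N_1$ count the labels requested at $x_1$. Then $I\cdot\mathbb E_DN_1$ is at least the KL divergence between the output laws under $D$ and $D'$.

Suppose further that $D$ and $D'$ favor opposite labels at $x_1$, and that the learner errs with probability at most $e^{-r}$ under each, where $r\ge2$. Then

$$
I\cdot\mathbb E_DN_1\ge(1-2e^{-r})\ln(e^r-1)\ge r/2.\tag{8}
$$

(a) Give $x_1$ mass $f/\beta$, and let $\Delta=t/f\le1/4$. The label at $x_1$ is $+1$ with probability $\frac12+\Delta$ under $D$, and with probability $\frac12-\Delta$ under $D'$. Then $F\le f/2+\ln(1/\gamma)\le f$. Also $\beta\Gamma=2t$, so (8) holds with $r=t$. Here

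$$
I=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.
$$

Hence $\mathbb E_DN_1\ge f^2/(32t)$. By Wald's identity, the expected number of examples read is at least $\beta/f$ times this.

(b) Give $x_1$ all the mass. Its label is $+1$ with probability 1 under $D$, and with probability $1/4$ under $D'$. Under $D$ we have $F\le\ln(1/\gamma)\le f$. In both cases $\Gamma\ge1/2$, so (8) holds with $r=\beta/4$ and $I=\ln4$. Hence $\mathbb E_DN_1\ge\beta/(8\ln4)\ge\beta/12$.

For $m$ independent exact draws, the KL divergence between the output laws is multiplied by $m$. ∎

Part (b) shows that exactness has a price. It rules out exponential savings in $\beta$, even on a noise-free problem.

Part (a) also shows that some condition on the loss is needed for active learning to help. Move the input into the label: take a one-point input space, labels $(x,y)$, predictions $h\in H$, and the loss $\mathbf 1[h(x)\ne y]$. Every example of the original problem now costs a label. For this bounded loss, Theorem 3.2 is optimal even among active learners.

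### 5.2 A nearly matching upper bound

**Theorem 5.2.** *Let the loss be $K$-imputable. For every prior, every $\beta\ge1$ and every $\kappa\ge0$, there is a $\kappa$-faithful learner with the following expected costs on every distribution $D$:*

$$
O\Big(K^2\Big[\frac{F^2}{1+\kappa}+\beta\log\Big(2+\frac F{1+\kappa}\Big)\Big]\Big)\ \text{labels},
\qquad
O\Big(K\beta\Big[1+\frac F{1+\kappa}\Big]\Big)\ \text{examples read}.
$$

*Moreover, $m$ independent exact draws can be produced with $O\big(K^2[m(F^2+\beta)+\beta\log(2+F)]\big)$ labels in expectation.*

*Proof.* Let $k=\max\{1,\kappa/4\}$. An *attempt* runs build-design$(k)$ and then one trial, which reads $2T_J$ examples on average. The learner repeats independent attempts until one accepts.

*Cost of an attempt.* We have $2^J\le1+2G/k$ and $B\le\beta$. By Theorem 4.1, the expected number of labels given $b$ and $G$ is

$$
O\big(K^2[\beta(J+1)+GB/k]\big),
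$$

and the expected number of examples read is $O(K\beta2^J)$. The initial step adds $2\beta$ to each in expectation. Lemma 2 gives $\mathbb E[GB]=O((1+F)^2)$ and $\mathbb E2^J=O(1+F/k)$. Also $\mathbb EJ\le\log_2\mathbb E2^J$. So one attempt has the stated costs. By Wald's identity, it remains to prove faithfulness and a constant probability of acceptance.

With probability at least $1/2$ we have $B\le G$, and hence $q_JB\le k$. For such $b$ and $G$, Theorem 4.1 gives

$$
\mathbb E\,\mathbb E_\pi e^{8V_J}\le e^{4k}.\tag{9}
$$

*The case $\kappa\le4$.* Here $k=1$, and the trial is Algorithm 1. The output is exact by Theorem 3.1. When (9) holds, Jensen's inequality gives

$$
\mathbb E\alpha\ge\big(\mathbb E\,\mathbb E_\pi e^{8V_J}\big)^{-1/4}\ge1/e.
$$

So an attempt accepts with probability at least $1/(2e)$.

*The case $\kappa>4$.* We use a simpler trial. Read two independent blocks $S,S'$ of mean size $T_J$. Draw $h$ from $W_S\pi_0/\langle W_S\rangle$, and accept it with probability $\min\{1,r\}$, where

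$$
r=\frac{e^\kappa}4\cdot\frac{\langle W_S\rangle}{\langle W^+_{S'}\rangle}.
$$

For any design, Lemma 1 and Theorem 3.1 give

$$
\mathbb P[\text{accept},\,h\in dh]\le\frac{e^\kappa}4\,w(h)\,\pi_0(dh)\;\mathbb E\frac1{\langle W^+_{S'}\rangle}
=\frac{e^\kappa}4\,\alpha\,\pi(dh)\le\frac{e^\kappa}4\,\pi(dh).\tag{10}
$$

Next, $\langle w\rangle/\langle W_S\rangle\le\mathbb E_\pi[w/W_S]$ by Jensen's inequality. So Lemma 1 and independence show that, given the design,

$$
\mathbb E[1/r]\le4e^{-\kappa}\big(\mathbb E_\pi e^{2V_J}\big)^2.
$$

When (9) holds, averaging over the design gives $\mathbb E[1/r]\le4e^{-\kappa+2k}=4e^{-\kappa/2}\le1$. Since $\min\{1,r\}\ge1/(1+1/r)$, the conditional probability of acceptance is at least $1/2$, again by Jensen's inequality. An attempt thus accepts with probability at least $1/4$. Dividing (10) by this probability proves $\kappa$-faithfulness.

*Many draws.* Take $k=1$, and let each attempt run Algorithm 1 $m$ times with the same design. Its expected label cost has the stated order, and it produces at least $m/(2e)$ accepted hypotheses in expectation. Stop after the first attempt that brings the total to $m$ or more. The total is then below $2m$, so Wald's identity bounds the expected number of attempts by $4e$. By Theorem 3.1, the first $m$ accepted hypotheses are independent with law $\pi$. ∎

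For a fixed nontrivial prior under 0–1 loss, and in the range of Theorem 5.1, the only gap between the bounds is the logarithm multiplying $\beta$. For exact sampling it disappears when $F^2\ge\beta\log(2+F)$ or $m\ge\log(2+F)$. We do not know whether it can always be removed.

## 6 Two Applications

The first application reproduces a passive learner on a given data set, with no assumption about where the labels came from.

**Corollary 1.** *Let the loss be $K$-imputable. Fix any $n$ examples with hidden labels, any prior, and a rate $\lambda\ge1/n$. There is an algorithm whose output has exactly the law*

$$
\pi(dh)\propto\exp\Big(-\lambda\sum_{i=1}^nl(h(x_i),y_i)\Big)\pi_0(dh).
$$

*It never requests more than $n$ labels, and it requests $O\big(K^2[F^2+\lambda n\log(2+F)]\big)$ in expectation.*

*Proof.* Apply Theorem 5.2 with $\kappa=0$ and $\beta=\lambda n$ to the uniform distribution on the data set. Simulate the stream by sampling with replacement, and store each label once it has been requested. ∎

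For example, take a finite class with the uniform prior and $1\le d=\ln|H|<n$. Let $\eta$ be the best average loss on the data, and use the usual rate $\lambda=\sqrt{d/n}$. Then $F\le\eta\sqrt{dn}+d$, so for fixed $K$ the expected cost is

$$
O\big(d\eta^2n+d^2+\sqrt{dn}\,\log n\big).
$$

This is a small fraction of $n$ when $d\eta^2$ is small and $n$ is large. Every property of the passive output law carries over. In particular, the returned hypothesis is $2\lambda$-differentially private [15]. This statement concerns the hypothesis alone, and not the list of queries.

The second application asks only for low risk.

**Corollary 2.** *Let the loss be $K$-imputable, let $d\ge1$ and $0<\epsilon\le1$, and run the learner of Theorem 5.2 with $\beta=2d/\epsilon$ and $\kappa=d$. Suppose that $\mathrm{KL}(\rho\|\pi_0)+\ln(1/\delta)\le d$ for a distribution $\rho$ on $H$ and some $\delta\in(0,1)$. Put $\eta=L(\rho)$. Then $L(h)\le\eta+\epsilon$ with probability at least $1-\delta$, and the expected number of labels is*

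$$
O\Big(K^2\Big[\frac{d\eta^2}{\epsilon^2}+\frac d\epsilon\log\Big(2+\frac\eta\epsilon\Big)\Big]\Big).
$$

*Proof.* By faithfulness and (2),

$$
\mathbb P[L(h)>\eta+\epsilon]\le e^{d+F-\beta(\eta+\epsilon)}\le e^{\mathrm{KL}(\rho\|\pi_0)-d}\le\delta.
$$

Also $F\le d(1+2\eta/\epsilon)$ by (2). Substitute this in Theorem 5.2. ∎

For finite binary classes, this recovers a leading term that already follows from [9]. Corollary 2 extends it to arbitrary priors and imputable losses, but it does not replace the VC bounds of [9]. At this temperature, requiring exactness multiplies the leading term by a factor of order $d$.

## 7 Implementation

The algorithms access $H$ only by reweighting the prior, integrating against the result, and sampling from it. The sum over partitions in the proof of Theorem 3.1 is never computed. Algorithm 1 needs two draws from $\tau$ and three integrals, since

$$
\chi(\tau,\rho_{S'})=\frac{\langle W^+_{S'}\rangle\,\langle e^{\Sigma}/W^+_{S'}\rangle}{\langle e^{\Sigma/2}\rangle^2}.
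$$

For a finite class, the expected running time is $O(|H|)$ times the expected number of examples read. This counts real arithmetic, exponentials and logarithms, random draws, and evaluations of $h$, $l$, $a$ and $c$ as unit operations. For infinite classes the label bounds hold as stated, but an exact implementation needs exact integration and sampling. We make no claim of polynomial running time in that case.
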